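# Optimal Sample Selection with a Finite Ensemble: Three Models Suffice and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset selection and active learning reduce training costs by keeping an informative part of a dataset. The COPS method of Lin, Liu, Ye, Lian, Yao and Zhang estimates the optimal sampling ratio of softmax regression from the logits of $M$ probe models. Its guarantee requires $M\to\infty$, although each probe costs a training run.

We determine what can be achieved with $M$ fixed. For $M\ge3$, the first-order excess loss can be brought within the factor
$$c_M=\frac{\Gamma(M/2)\,\Gamma(M/2-1)}{\Gamma((M-1)/2)^2}$$
of the optimum, for every dimension, number of classes and covariate distribution. Three models give $\pi/2$, and ten give about $1.064$. No function of the logits and labels has a better worst-case factor, even if it is chosen with knowledge of the distribution.

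Smaller ensembles admit no constant guarantee. If optimal sampling improves on uniform sampling by a factor of at most $\Lambda$, the minimax factor is $\Lambda$ for one model and $\Theta(\log\Lambda)$ for two. For coreset selection and binary active learning, the two-model factor is $(1+o(1))\pi^{-1}\log\Lambda$.

## 1 Introduction

Labeling and processing a large dataset is expensive, so it is often preferable to train on a subset. Coreset selection chooses the subset after seeing the labels, while active learning chooses it before. For importance-weighted softmax regression, the optimal sampling ratios of both tasks are known, but they involve the inverse Hessian of the loss.

Lin et al. [9] avoid this inverse. Their method, COPS, trains $M$ probe models and scores each sample by the covariance of its logits. They prove that the score is consistent as $M\to\infty$, and they use ten probes in experiments. Since the purpose of selection is to save resources, it is natural to ask: *how much is lost by training only $M$ probes, and could another use of their logits lose less?*

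A few probes cannot estimate any individual score accurately. The excess loss, however, depends on the errors only through two averages. One measures the budget wasted on overestimated scores, and the other measures the variance caused by underestimated scores. We find the best possible trade-off between them. Our contributions are as follows.

- **A dimension-free guarantee.** With $M\ge3$ probes, sampling by the square root of the COPS score loses at most the factor $c_M$, up to an arbitrarily small safeguard. This holds for both tasks (Theorem 1).
- **A rule for two models.** Enlarging small scores by the square root of a logarithm limits the loss to $O(\log\Lambda)$ (Theorem 2).
- **Matching lower bounds.** No rule based on logits improves these guarantees, even when an oracle chooses the rule and all but one of the probes (Theorem 3).

| Number of probes | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
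| Minimax factor | $\Lambda$ | $\sim\pi^{-1}\log\Lambda$ | $\pi/2$ | $4/\pi$ | $3\pi/8$ | $1.064\ldots$ |

*Table 1: Worst-case excess loss of coreset selection relative to optimal sampling, as $\Lambda\to\infty$.*

## 2 Related Works

**Optimal Subsampling.** Sampling by the norm of the influence function is optimal for importance-weighted estimators in many models [6, 7, 14, 15, 16]. Kolossov et al. [7] also show that biased selection can do better. We keep the importance-weighted estimator of [9] and study the information needed to sample well. Horváth et al. [5] analyze a different ensemble score, which separates corrupted from clean points in a pool of size $n$ with error of order $\sqrt{\log n/M}$.

**Sketched Scores.** The differences between probes act as a Gaussian sketch. Standard analyses use $O(\varepsilon^{-2}\log n)$ sketch vectors to estimate all leverage scores to relative error $\varepsilon$ [3, 12], with improvements under spectral decay [11]. Li et al. [8] allow a constant number of vectors at the cost of polynomial oversampling. These works seek pointwise or spectral accuracy. For first-order excess loss, we show that two vectors already give a constant factor.

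**Allocation from Small Pilots.** The cost of estimating variances in Neyman allocation has been studied since Sukhatme [13]. The closest calculation to ours is by Cai and Rafi [2, Section 3]. For two groups with independent normal pilots, their variance formula contains the mean of the square root of an $F$ variable. With $M$ observations per group, this mean is $c_M$, so the constant itself is not new. In our setting, the errors are correlated across samples and need not be chi-square. We prove that $c_M$ still bounds the loss and that no rule improves it. We also resolve the case $M=2$, where this constant is infinite.

## 3 Theoretical Analysis

**Notation.** We write $\otimes$ for the Kronecker product, $\log_+=\max\{\log,0\}$ and $m=M-1$. The variable $\chi_m$ is the length of a standard normal vector in $\mathbb R^m$. Sampling ratios are denoted by $q$, so $\pi$ always means $3.14\ldots$. We use the convention $0/0=0$.

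### 3.1 The price of a sampling ratio

Let $(x,y)\sim\mathcal D$, with $x\in\mathbb R^d$ and $y\in\{0,\dots,K\}$. The softmax model is $p_k(\beta;x)\propto\exp(x^\top\beta_k)$, where $\beta_0=0$ and $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{Kd}$. Put $p=(p_1,\dots,p_K)^\top$, $s_k=\mathbb I(y=k)-p_k$, and
$$\psi=ss^\top,\qquad \phi=\operatorname{diag}(p)-pp^\top .$$

**Assumption 1.** *The model is well specified with parameter $\beta^*$, $\mathbb E\|x\|^2<\infty$, and $H=\mathbb E[\phi(\beta^*;x)\otimes xx^\top]$ is positive definite.*

We treat the two tasks together. For **coreset selection**, let $v=(x,y)$ and $A=\psi$. For **active learning**, let $v=x$ and $A=\phi$. Define the uncertainty and its normalized square root by
$$u(v)=\operatorname{Tr}\big((A(\beta^*;v)\otimes xx^\top)H^{-1}\big),\qquad h(v)=\sqrt{u(v)/(Kd)} .$$
Since $\mathbb E[\psi\mid x]=\phi$ at $\beta^*$, we have $\mathbb Eh^2=1$. Write $\mu=\mathbb Eh$.

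A sampling ratio is a function $q(v)\ge0$ with $\mathbb Eq=1$. We draw $r$ points from a much larger pool with probabilities proportional to $q$, and minimize the cross-entropy loss with weights $1/q$. To first order, the excess test loss is $Kd\,\mathcal R(q)/(2r)$, where
$$\mathcal R(q)=\mathbb E[h^2/q].$$
This is the population form of the criterion minimized in [9, Theorem 1]; see also [7, 16]. All our results concern this criterion.

Uniform sampling has $\mathcal R=1$. By Cauchy–Schwarz, the minimum is $\mu^2$, attained at $q=h/\mu$. We define the **gain** of the problem and the **price** of $q$ by
$$\Lambda(\mathcal D)=\mu^{-2},\qquad \mathcal P(q)=\mathcal R(q)/\mu^2 .$$

### 3.2 Sampling with three or more models

Let $\hat\beta^{(1)},\dots,\hat\beta^{(M)}$ be probe models, each fitted on $n'$ samples, and let $\tilde\beta$ be their mean.

**Assumption 2.** *As $n'\to\infty$, $\tilde\beta\to\beta^*$ in probability, and $\big(\sqrt{n'}(\hat\beta^{(j)}-\tilde\beta)\big)_{j\le M}$ converges in distribution to $\big(H^{-1/2}(\xi_j-\bar\xi)\big)_{j\le M}$. Here the $\xi_j$ are independent standard normal vectors with average $\bar\xi$.*

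By asymptotic normality, this holds for maximum likelihood estimators on independent probe sets, which is the setting of [9, Theorem 2].

Let $\Sigma_M(x)$ be the sample covariance of the $M$ logit vectors at $x$, with divisor $M-1$. The normalized square root of the COPS score is
$$\hat h(v)=\Big(\frac{n'}{Kd}\operatorname{Tr}\big(A(\tilde\beta;v)\Sigma_M(x)\big)\Big)^{1/2}. \tag{1}$$
Algorithm 1 passes this score through a function $g$. It then adds a small uniform component, a standard safeguard in importance sampling [4].

> **Algorithm 1: Selection with a finite ensemble.**
>
> **Input:** a pool, $M$ probes, a subset size $r$, a function $g$, and $\varepsilon\in(0,1)$.
>
> 1. Compute $\hat h$ from the logits by (1).
> 2. Set $\hat q=(1-\varepsilon)\,g(\hat h)/\mathbb E_v[g(\hat h)]+\varepsilon$. If the denominator is zero, set $\hat q=1$.
> 3. Draw $r$ points with ratio $\hat q$, query their labels if needed, and train with weights $1/\hat q$.

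**Theorem 1 (Three models suffice).** *Suppose that Assumptions 1 and 2 hold, $M\ge3$ and $g(w)=w$. For both coreset selection and active learning,*
$$\limsup_{n'\to\infty}\mathbb E\,\mathcal P(\hat q)\le\frac{c_M}{1-\varepsilon},\qquad c_M=\mathbb E\chi_m\cdot\mathbb E\chi_m^{-1}=\frac{\Gamma(M/2)\Gamma(M/2-1)}{\Gamma((M-1)/2)^2}.$$

The expectation of the price is over the probes. In the limit, $\hat h$ equals $h$ times a random factor. The Gaussian correlation inequality shows that dependence between the factors of different samples can only help. In multiclass active learning the factors also have different laws, and Lemma 2 shows that no mixture of these laws is worse than $\chi_m$. The proof is in Appendix A.1.

**Remark 1.** The square root is essential. It appears in Theorem 1 of [9], but the pseudocode there samples in proportion to the estimated $u$ itself. With exact scores and $x\ne0$ almost surely, that choice gives $\mathcal R(h^2)=1$, the same as uniform sampling.

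**Remark 2.** The probes need not be exactly calibrated. Suppose that Assumption 2 holds with $H^{-1}$ replaced by a matrix between $H^{-1}$ and $\kappa H^{-1}$. Then Theorem 1 holds with an extra factor $\sqrt\kappa$.

### 3.3 Sampling with two models

Theorem 1 gives nothing for $M=2$, because $\mathbb E\chi_1^{-1}=\infty$. Two probes too often agree by accident on an important sample. Given an upper bound $\Lambda\ge e^2$ on the gain, put $T=\sqrt\Lambda$, $\tau=1/(\sqrt\Lambda\log\Lambda)$, and
$$\sigma(w)=\sqrt{1+\log_+\frac{T}{\max\{w,\tau\}}},\qquad g(w)=\max\{w,\tau\}\,\sigma(w). \tag{2}$$

**Theorem 2 (Two models).** *Suppose that Assumptions 1 and 2 hold, $M=2$ and $\Lambda(\mathcal D)\le\Lambda$. With $g$ as in (2),*
$$\limsup_{n'\to\infty}\mathbb E\,\mathcal P(\hat q)\le\frac{C}{1-\varepsilon}\Big(\sqrt{1+\log\Lambda+\log\log\Lambda}+6\Big)^2,$$
*where*

*(a) $C=1/\pi$ for coreset selection with any $K$, and for active learning with $K=1$;*

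*(b) $C=1/\sqrt{2\pi}$ for active learning with any $K$.*

The proof is in Appendix A.2.

**Intuition for the two-model rule.** An observed score $w$ may hide a true score on any of about $\log(T/w)$ larger scales. Each of these scales can contribute to the conditional mean of $h^2$. The best sampling ratio is proportional to the square root of that mean, which suggests the factor $\sigma(w)$.

## 4 Limits of Sampling from Logits

COPS uses only the mean and covariance of the logits. One could instead use entropy, margins, vote counts or a learned score. We now bound all such choices at once.

### 4.1 No function of the logits does better

Fix probe parameters $b=(b_1,\dots,b_M)$. A **logit rule** is a sampling ratio that is a measurable function of the $M$ logit vectors at $x$ and, for coreset selection, the label $y$. The function may depend arbitrarily on $b$ and $\mathcal D$. Let $\mathcal P^*(b)$ be the infimum of the price over these rules, and define
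$$\underline V_M(\Lambda)=\sup_{\mathcal D}\ \liminf_{b_1\to\beta^*}\ \inf_{b_2,\dots,b_M}\mathcal P^*(b).$$
The supremum is over binary problems, in any dimension, that satisfy Assumption 1 and $\Lambda(\mathcal D)\le\Lambda$. Thus one probe is accurate, and everything else is left to an oracle.

**Theorem 3 (Lower bounds for logit rules).** *For both coreset selection and active learning:*

*(a) $\underline V_1(\Lambda)\ge\Lambda$ for every $\Lambda>1$;*

*(b) $\liminf_{\Lambda\to\infty}\underline V_2(\Lambda)/\log\Lambda\ge1/\pi$;*

*(c) $\liminf_{\Lambda\to\infty}\underline V_M(\Lambda)\ge c_M$ for every $M\ge3$.*

In the hard problems, the covariates have a random direction and a length spread over many scales. One probe is used up in reporting the true logit. The others reveal only $M-1$ projections, which cannot distinguish a short vector from a long one that is nearly orthogonal to them. The proof is in Appendix A.3.

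**Remark 3.** Reading the logits of the whole pool at once does not help. Let $O_i$ be the information available about the $i$th of $n$ independent pool points. Let $q_1,\dots,q_n$ depend on all the $O_i$ and have average one. Conditioning on the $O_i$ and applying Cauchy–Schwarz and Jensen gives
$$\mathbb E\,\frac1n\sum_i\frac{h_i^2}{q_i}\ge\mathbb E\Big(\frac1n\sum_i\sqrt{\mathbb E[h_i^2\mid O_i]}\Big)^2\ge\Big(\mathbb E\sqrt{\mathbb E[h^2\mid O]}\Big)^2=\mu^2\mathcal P^*(b).$$

### 4.2 The minimax price of an ensemble

Take independent maximum likelihood probes and define
$$V_M(\Lambda)=\inf_{\text{logit rules }\hat q}\ \sup_{\Lambda(\mathcal D)\le\Lambda}\ \limsup_{n'\to\infty}\mathbb E\,\mathcal P(\hat q),$$
where $\mathcal D$ satisfies Assumption 1, with $d$ and $K$ unrestricted.

Since $\hat\beta^{(1)}$ is consistent, $V_M\ge\underline V_M$. Uniform sampling gives $V_1(\Lambda)\le\Lambda$. Letting $\varepsilon\to0$ in Theorems 1 and 2 gives the remaining upper bounds.

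**Corollary 1 (Minimax price).** *For coreset selection, as $\Lambda\to\infty$,*
$$V_1(\Lambda)=\Lambda,\qquad V_2(\Lambda)=\Big(\frac1\pi+o(1)\Big)\log\Lambda,\qquad V_M(\Lambda)\uparrow c_M\quad(M\ge3).$$
*The same holds for binary active learning. For multiclass active learning, the first and third statements hold, and $V_2(\Lambda)/\log\Lambda$ lies between $1/\pi-o(1)$ and $1/\sqrt{2\pi}+o(1)$.*

## 5 Conclusion

Three is the smallest ensemble size whose logits give a constant-factor approximation to optimal sampling. From three models on, the square root of the COPS score is a minimax use of those logits. Ten models lose less than $6.5\%$.

These are first-order results for well-specified linear models with importance weighting. We do not claim that neural networks trained from different seeds satisfy Assumption 2. Our hard problems are binary and high-dimensional, so the minimax price may be smaller for fixed $d$ or fixed $K\ge2$. The leading two-model constant for multiclass active learning also remains open.

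## A Proofs of main results

Let $\xi_1,\dots,\xi_m$ be independent standard normal vectors in $\mathbb R^{Kd}$, independent of $v$. Define
$$B(v)=\frac{H^{-1/2}(A(\beta^*;v)\otimes xx^\top)H^{-1/2}}{Kd},\qquad W(v)=\Big(\frac1m\sum_{j=1}^m\xi_j^\top B(v)\xi_j\Big)^{1/2}.$$
Lemma 1 identifies $W$ as the limit of $\hat h$. Since $\operatorname{Tr}B=h^2$, for each $v$ with $h(v)>0$ we have $W=hN$, where
$$N^2\overset{d}{=}\frac1m\sum_i\lambda_i\chi^2_{m,i},\qquad\lambda_i>0,\quad\sum_i\lambda_i=1. \tag{3}$$
Here the chi-square variables are independent, and the $\lambda_i$ are the nonzero eigenvalues of $B/h^2$. For coreset selection, or when $K=1$, the matrix $B$ has rank one and (3) has a single term. Points with $h=0$ have $W=0$.

### A.1 Proof of Theorem 1

Put $a_m=\mathbb E\chi_m/\sqrt m$ and $b_m=\sqrt m\,\mathbb E\chi_m^{-1}$. Apply Lemma 2 conditionally on $v$, multiply by $h(v)$, and average. This gives
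$$\frac{\mathbb E[hN]}{a_m}+\frac{\mathbb E[h/N]}{b_m}\le2\mu .$$
By the arithmetic–geometric mean inequality,
$$\mathbb E[W]\,\mathbb E[h^2/W]=\mathbb E[hN]\,\mathbb E[h/N]\le a_mb_m\mu^2=c_M\mu^2 .$$
Lemma 1 completes the proof.

In the setting of Remark 2, the limit is $W=h'N$, with $h\le h'\le\sqrt\kappa\,h$ and $N$ again of the form (3). Hence $\mathbb EW\le\sqrt\kappa\,\mathbb E[hN]$ and $\mathbb E[h^2/W]\le\mathbb E[h/N]$, and the same argument applies. ∎

### A.2 Proof of Theorem 2

Let $a=\sqrt{2/\pi}$. Conditionally on $v$, we have $\mathbb EN\le a'$, where $a'=a$ in case (a) and $a'=1$ in case (b). Put
$$\sigma_0=\sigma(0)=\sqrt{1+\log\Lambda+\log\log\Lambda},\qquad\theta=\mathbb E[h\sigma(h)]/\mu\in[1,\sigma_0].$$
Since $\log\Lambda\ge2$, we have $\sigma_0\le\log\Lambda$. Together with $\mu\ge\Lambda^{-1/2}$, this gives
$$\tau\sigma_0\le\mu,\qquad 1/T\le\mu. \tag{4}$$
On $(\tau,T)$ we have $\sigma'=-1/(2g)$ and $g'=\sigma-1/(2\sigma)>0$. The function $g$ is constant below $\tau$ and equals $w$ above $T$. It therefore satisfies the conditions of Lemma 1.

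**Part 1: the budget.** Since $\max\{hN,\tau\}\ge\min\{N,1\}\max\{h,\tau\}$,
$$\sigma(hN)\le\sigma(h)+\sqrt{\log_+(1/N)} .$$
Also $g(w)\le\tau\sigma_0+w\sigma(w)$ and $N\sqrt{\log_+(1/N)}\le1$. By (4),
$$\mathbb E\,g(W)\le\tau\sigma_0+a'\,\mathbb E[h\sigma(h)]+\mu\le\mu(a'\theta+2). \tag{5}$$

**Part 2: the variance.** Apply Lemma 3 to $\varphi(t)=1/g(ht)$ and use $g(w)\ge w$. This gives
$$\mathbb E\big[h^2/g(W)\mid v\big]\le2h+ah\int_0^h\frac{dw}{g(w)} .$$
Splitting the integral at $\tau$ and $T$,
$$\int_0^h\frac{dw}{g(w)}\le1+2(\sigma_0-\sigma(h))+\log_+(h/T).$$
By (4), $\mathbb E[h\log_+(h/T)]\le\mathbb Eh^2/T\le\mu$. Since $a\le1$,
$$\mathbb E[h^2/g(W)]\le\mu\big(2a(\sigma_0-\theta)+4\big). \tag{6}$$

The product of the bounds (5) and (6), divided by $\mu^2$, is
$$2aa'\Big(\theta+\frac2{a'}\Big)\Big(\sigma_0-\theta+\frac2a\Big)\le\frac{aa'}2\Big(\sigma_0+\frac4a\Big)^2 .$$
Here $4/a<6$ and $aa'/2=C$. Lemma 1 completes the proof. ∎

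### A.3 Proof of Theorem 3

Let $t$ be a random variable supported in a compact subset of $(0,\infty)$. Let $\zeta\sim\mathcal N(0,I_m)$ be independent of $t$, and define
$$J=\frac{\mathbb E\sqrt{\mathbb E[t^2\mid t\zeta]}}{\mathbb Et}.$$
For $m=0$ the conditioning is trivial. Parts 1–3 prove that
$$\frac{\mathbb Et^2}{(\mathbb Et)^2}<\Lambda\quad\Longrightarrow\quad\underline V_M(\Lambda)\ge J^2. \tag{7}$$
Part 4 chooses the law of $t$.

**Part 1: the problem.** Let $x=(x_0,tz)$, where $x_0\sim\mathrm{Unif}[-1,1]$, $z\sim\mathcal N(0,I_{d-1})$ and $t$ are independent. Take $K=1$ and $\beta^*=(\gamma,0)$ with $\gamma>0$.

Let $\rho=|y-p_1|$ for coreset selection and $\rho=\sqrt{p_1(1-p_1)}$ for active learning, both evaluated at $\beta^*$. Then $(x_0,y,\rho)$ is independent of $(t,z)$. The matrix $H$ is diagonal, and with $\nu=\mathbb E\rho^2\,\mathbb Et^2$,
$$u=\frac{\rho^2x_0^2}{\mathbb E[\rho^2x_0^2]}+\frac{\rho^2t^2\|z\|^2}{\nu}.$$
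The first term has mean one. Hence, as $d\to\infty$,
$$(\mathbb E\sqrt u)^2=(1+o(1))\,\frac d\nu\,(\mathbb E\rho\,\mathbb Et)^2. \tag{8}$$
It follows that $\Lambda(\mathcal D)=d/(\mathbb E\sqrt u)^2$ tends to $\nu/(\mathbb E\rho\,\mathbb Et)^2$. As $\gamma\to0$, $\rho\to1/2$ uniformly. We can therefore fix $\gamma$ so that $\Lambda(\mathcal D)\le\Lambda$ for all large $d$.

**Part 2: what the logits reveal.** Fix such a $d>M+1$. Write $b_j=(b_{j0},b_j')\in\mathbb R\times\mathbb R^{d-1}$. For $b_1$ near $\beta^*$ we have $b_{10}\ne0$, and we set
$$\eta=b_1'/b_{10},\qquad\tilde x_0=x_0+t\eta^\top z .$$
Then $\eta\to0$ as $b_1\to\beta^*$, and
$$b_j^\top x=b_{j0}\tilde x_0+t\,(b_j'-b_{j0}\eta)^\top z .$$
The vector $b_j'-b_{j0}\eta$ vanishes for $j=1$. Choose a matrix $U$ with $m$ orthonormal columns whose span contains the other $m$ such vectors. Every logit rule $q$ is then a function of
$$O=(\tilde x_0,\ y,\ tU^\top z),$$
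with $y$ omitted for active learning.

The projection of $z$ orthogonal to $\eta$ and the columns of $U$ has dimension at least $d-1-M$. It is independent of $(O,\rho,t)$. Therefore
$$\mathbb E[u/q]\ge\frac{d-1-M}{\nu}\,\mathbb E[\rho^2t^2/q]. \tag{9}$$

For $j\in\{0,2\}$, define the finite measure $P_j(\cdot)=\mathbb E[(\rho t)^j\,\mathbb I(O\in\cdot)]$. Write $\operatorname{Aff}(P_0,P_2)=\int\sqrt{dP_0\,dP_2}$. Since $\int q\,dP_0=1$, Cauchy–Schwarz gives
$$\mathbb E[\rho^2t^2/q]=\int q^{-1}dP_2\ge\operatorname{Aff}(P_0,P_2)^2. \tag{10}$$

**Part 3: the limit $b_1\to\beta^*$.** Define $P_j^0$ in the same way, with $x_0$ in place of $\tilde x_0$. By independence, for every $U$,
$$\operatorname{Aff}(P_0^0,P_2^0)=\mathbb E\rho\cdot\mathbb Et\cdot J .$$
Let $f_j$ be $\rho^j$ times the density of $(x_0,y)$, or of $x_0$ for active learning. Let $\Delta_j(\delta)$ be the $L^1$ distance between $f_j$ and its translate by $\delta$ in $x_0$. Conditioning on $(t,z)$ gives
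$$\|P_j-P_j^0\|_1\le\mathbb E\big[t^j\Delta_j(t\eta^\top z)\big].$$
The function $\Delta_j$ is bounded and tends to zero at zero. So the right side, which does not involve $U$, tends to zero as $\eta\to0$.

By Cauchy–Schwarz and $|\sqrt s-\sqrt{s'}|\le\sqrt{|s-s'|}$, the two affinities differ by at most
$$\sqrt{\nu\,\|P_0-P_0^0\|_1}+\sqrt{\|P_2-P_2^0\|_1}.$$
Since $\mathcal P(q)=\mathbb E[u/q]/(\mathbb E\sqrt u)^2$, (9) and (10) now yield
$$\liminf_{b_1\to\beta^*}\ \inf_{b_2,\dots,b_M}\mathcal P^*(b)\ge\frac{(d-1-M)(\mathbb E\rho\,\mathbb Et)^2}{\nu\,(\mathbb E\sqrt u)^2}\,J^2 .$$
Letting $d\to\infty$ and using (8) proves (7).

**Part 4: the law of $t$.** For $M=1$, we have $J^2=\mathbb Et^2/(\mathbb Et)^2$. Two-point laws realize every value in $[1,\Lambda)$, which proves (a).

For $M\ge2$, let $L=\log\Lambda$ and let $\omega$ be a probability density supported on $[0,L]$. Give $\log t$ the density proportional to $e^{-s}\omega(s)$, which is $\mathbb Et\cdot e^{-s}\omega(s)$. Since $1\le t<\Lambda$ almost surely, the condition in (7) holds.

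Write $\chi=\|\zeta\|\sim\chi_m$. The direction of $t\zeta$ is independent of $(t,\chi)$, so it suffices to condition on $\log(t\chi)$. Under the measure $t^j\,d\mathbb P$, this variable has density
$$\mathbb Et\cdot e^{(j-1)s}\,\mathbb E\big[\chi^{1-j}\omega(s-\log\chi)\big].$$
Taking the affinity of the densities for $j=0$ and $j=2$ gives
$$J=\int\sqrt{\mathbb E[\chi\,\omega(s-\log\chi)]\;\mathbb E[\chi^{-1}\omega(s-\log\chi)]}\,ds. \tag{11}$$
Fix $c>0$ and put $M_\pm=\mathbb E[\chi^{\pm1}\,\mathbb I(|\log\chi|<c)]$. For $L>2c$, we restrict the integral in (11) to $s\in[c,L-c]$.

For (c), take $\omega$ uniform on $[0,L]$. Then $J\ge(1-2c/L)\sqrt{M_+M_-}$. Let $L\to\infty$ and then $c\to\infty$. The square of this bound tends to $\mathbb E\chi_m\,\mathbb E\chi_m^{-1}=c_M$.

For (b), take $\omega(s)=1/\big(2\sqrt{L(L-s)}\big)$ on $[0,L)$. Since $\omega$ is increasing there,
$$\mathbb E[\chi\,\omega(s-\log\chi)]\ge\frac{M_+}{2\sqrt{L(L-s+c)}} .$$
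Since the density $f(w)=\sqrt{2/\pi}\,e^{-w^2/2}$ of $\chi_1$ is decreasing,
$$\mathbb E[\chi^{-1}\omega(s-\log\chi)]=\int f(e^{s-s'})\,\omega(s')\,ds'\ge f(e^{-c})\int_{s+c}^L\omega=f(e^{-c})\sqrt{\frac{L-s-c}{L}} .$$
Therefore
$$J\ge\sqrt{\frac{M_+f(e^{-c})}{2L}}\int_c^{L-c}\Big(\frac{L-s-c}{L-s+c}\Big)^{1/4}ds .$$
For fixed $c$, the integral is $(1-o(1))L$. Hence $\liminf_{L\to\infty}J^2/L\ge M_+f(e^{-c})/2$. As $c\to\infty$, both $M_+$ and $f(e^{-c})$ tend to $\sqrt{2/\pi}$, which gives $1/\pi$. ∎

## B Supporting Lemmas

We use the Gaussian correlation inequality [10]: for a centered Gaussian vector $\xi$ and closed convex sets $C_1,C_2$ symmetric about the origin,
$$\mathbb P(\xi\in C_1\cap C_2)\ge\mathbb P(\xi\in C_1)\,\mathbb P(\xi\in C_2).$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $M\ge2$. Let $g:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, positive on $(0,\infty)$, and of at most linear growth. Then*
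$$\limsup_{n'\to\infty}\mathbb E\,\mathcal R(\hat q)\le\frac{\mathbb E[g(W)]\;\mathbb E[h^2/g(W)]}{1-\varepsilon},$$
*where each expectation on the right is over both $v$ and $\xi=(\xi_1,\dots,\xi_m)$.*

*Proof.* Let $\Xi=\frac{n'}m\sum_{j=1}^M(\hat\beta^{(j)}-\tilde\beta)(\hat\beta^{(j)}-\tilde\beta)^\top$. Then
$$\hat h^2=\operatorname{Tr}\big((A(\tilde\beta;v)\otimes xx^\top)\,\Xi\big)/(Kd).$$
The centered scatter matrix of $M$ standard normal vectors is Wishart with $m$ degrees of freedom. So Assumption 2 gives
$$(\tilde\beta,\Xi)\ \Rightarrow\ \Big(\beta^*,\ \frac1m\sum_{j=1}^mH^{-1/2}\xi_j\xi_j^\top H^{-1/2}\Big),$$
and at this limit $\hat h$ equals $W$.

The risk $\mathcal R(\hat q)$ is a function of $(\tilde\beta,\Xi)$ bounded by $1/\varepsilon$. We have $\hat h^2\le2\operatorname{Tr}(\Xi)\|x\|^2$ and $h^2/\hat q\le h^2/\varepsilon$. By dominated convergence, this function is continuous wherever $\mathbb E_v[g(\hat h)]>0$. That condition holds almost surely at the limit by Fubini's theorem, because $W(v)>0$ almost surely whenever $h(v)>0$.

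Thus $\mathbb E\,\mathcal R(\hat q)$ converges to its value with $W$ in place of $\hat h$. Dropping the uniform component bounds that value by
$$\frac1{1-\varepsilon}\,\mathbb E_{v,v'}\Big[h(v')^2\,\mathbb E_\xi\frac{g(W(v))}{g(W(v'))}\Big], \tag{12}$$
where $v'$ is an independent copy of $v$.

Each $W(v)$ is a seminorm of $\xi$. For $s,s'>0$, the sets
$$C_1=\{\xi:g(W(v))\le s\},\qquad C_2=\{\xi:g(W(v'))\le1/s'\}$$
are therefore closed, convex and symmetric. The Gaussian correlation inequality gives $\mathbb P(C_1^c\cap C_2)\le\mathbb P(C_1^c)\,\mathbb P(C_2)$. Integrating over $s$ and $s'$,
$$\mathbb E_\xi\frac{g(W(v))}{g(W(v'))}\le\mathbb E_\xi\, g(W(v))\cdot\mathbb E_\xi\frac1{g(W(v'))}.$$
Substituting this in (12) proves the lemma. ∎

**Lemma 2.** *Let $m\ge2$, let $N$ be as in (3), and let $N_1=\chi_m/\sqrt m$. Then*
$$\frac{\mathbb EN}{\mathbb EN_1}+\frac{\mathbb EN^{-1}}{\mathbb EN_1^{-1}}\le2 .$$

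Jensen's inequality makes the first ratio at least one and the second at most one. The lemma says that the second effect dominates. Its proof moves weight between two coefficients, a standard device for gamma sums [1].

*Proof.* Let $\alpha=m/2\ge1$. Let $G_i$ be independent gamma variables with shape $\alpha$ and scale one, and put $Q=\sum_{i=1}^k\lambda_iG_i\overset d=\alpha N^2$. Since $\mathbb EG_1^{1/2}=(\alpha-\frac12)\mathbb EG_1^{-1/2}$, the claim is equivalent to
$$\mathbb EF(Q)\le\mathbb EF(G_1),\qquad F(w)=w^{1/2}+(\alpha-\tfrac12)w^{-1/2}.$$
These expectations are finite, since $\mathbb EQ^{-1/2}\le\mathbb EG_1^{-1/2}<\infty$ by convexity. By induction on $k$, it suffices to show that merging the two smallest weights does not decrease $\mathbb EF(Q)$.

Label these weights $\lambda_1\ge\lambda_2$, so that $\lambda_1+\lambda_2\le2/k$. For $0\le t\le\lambda_2$, let $Q_t$ be the sum with weights $\lambda_1+t,\ \lambda_2-t,\ \lambda_3,\dots,\lambda_k$. Put
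$$S_t=Q_t+(\lambda_1+t)E_1+(\lambda_2-t)E_2,\qquad w_t=\alpha(\lambda_1-\lambda_2+2t)\ge0,$$
where $E_1,E_2$ are further independent standard exponential variables. A term with weight $\lambda$ has Laplace transform $(1+\lambda s)^{-\alpha}$. Differentiating the product of these transforms gives
$$\partial_t\,\mathbb Ee^{-sQ_t}=w_t\,s^2\,\mathbb Ee^{-sS_t}.$$
We also have
$$w^{-1/2}=\frac1{\sqrt\pi}\int_0^\infty e^{-sw}s^{-1/2}ds,\qquad w^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sw})s^{-3/2}ds .$$
Applying Tonelli's theorem to each term of $F$ gives
$$\mathbb EF(Q_{\lambda_2})-\mathbb EF(Q_0)=\frac14\int_0^{\lambda_2}w_t\Big(3(\alpha-\tfrac12)\,\mathbb ES_t^{-5/2}-\mathbb ES_t^{-3/2}\Big)dt. \tag{13}$$

Fix $t<\lambda_2$. Then $S_t$ is a positively weighted sum of independent gamma variables with total shape $k\alpha+2$. The sum $G$ of these variables is independent of their proportions. Hence $S_t=GD$, where $D$ is independent of $G$ and bounded away from zero, and
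$$\mathbb ED=\frac{\alpha+\lambda_1+\lambda_2}{k\alpha+2}\le\frac1k .$$
The variables $D$ and $D^{-5/2}$ are oppositely ordered, so $\mathbb ED^{-3/2}\le\mathbb ED\;\mathbb ED^{-5/2}$. Also $\mathbb EG^{-3/2}=(k\alpha-\frac12)\,\mathbb EG^{-5/2}$. Therefore
$$\mathbb ES_t^{-3/2}\le\alpha\,\mathbb ES_t^{-5/2}\le3(\alpha-\tfrac12)\,\mathbb ES_t^{-5/2},$$
and (13) is nonnegative. ∎

**Lemma 3.** *Let $m=1$, let $N$ be as in (3), and let $a=\sqrt{2/\pi}$. For every nonincreasing $\varphi\ge0$,*
$$\mathbb E\varphi(N)\le\varphi(1/2)+a\int_0^{1/2}\varphi(t)\,dt .$$

*Proof.* Write $N^2=\sum_i\lambda_i\zeta_i^2$ with independent standard normal $\zeta_i$. The distribution function $\Phi$ of $|\zeta_i|$ satisfies $\Phi(t)\le at$, and $U_i=\Phi(|\zeta_i|)$ is uniform on $[0,1]$. By Jensen's inequality,
$$aN\ge a\sum_i\lambda_i|\zeta_i|\ge\sum_i\lambda_iU_i .$$
The last sum has a log-concave density that is symmetric about $1/2$. Its distribution function is thus convex on $[0,1/2]$, with values $0$ and $1/2$ at the endpoints. It follows that $\mathbb P(N\le t)\le at$ for $t\le1/2$.

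For $s>0$, the set where $\varphi-\varphi(1/2)>s$ is an initial interval of $[0,1/2]$. Integrating the probability bound over $s$ gives
$$\mathbb E\big(\varphi(N)-\varphi(1/2)\big)_+\le a\int_0^{1/2}\varphi(t)\,dt,$$
which proves the lemma. ∎
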